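# Maximum marginal likelihood for less than the cost of one posterior sample. Dimension-free stochastic optimisation with twin Langevin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unadjusted Langevin chains are widely used to maximise the marginal likelihood of models with a high-dimensional latent variable. At a fixed step size their bias does not shrink with the dimension, while the standard error of the estimator does. Reaching statistical precision therefore seems to require more and more steps. We show that it does not. We run the same biased computation on the observed data and on simulated data, and subtract the outputs. For a well-specified regular model with a smooth, strongly log-concave posterior, this takes a rate-optimal pilot estimator to within $\varepsilon$ standard errors of the exact maximiser in $\mathrm{poly}(1/\varepsilon)$ gradient evaluations, whatever the dimension. In the same class of models, one posterior sample can require more than polylogarithmically many evaluations. For linear inverse problems with an even, smooth, strongly log-concave product prior and an arbitrary bounded design of non-vanishing average energy, we verify every hypothesis and show that the ordinary SOUL gradient suffices.

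## 1 Introduction

Empirical Bayes inference chooses the parameter $\theta$ of a latent variable model $p(x,y|\theta)$ by maximising $p(y|\theta)$. In imaging, audio analysis and random effects models, $x$ has a large dimension $d$, and a single data set carries an amount $N\asymp d$ of Fisher information. The maximiser then has a standard error of order $N^{-1/2}$. An algorithm inherits the efficiency of maximum likelihood only if its numerical error is smaller than this.

De Bortoli, Durmus, Pereyra and Vidal [1] introduced SOUL, a stochastic approximation (SA) scheme driven by the unadjusted Langevin algorithm (ULA), to make such problems tractable. They observed fast convergence in high dimension with a fixed Langevin step $\gamma$. However, their bounds depend on $d$, and a fixed step leaves a bias. Even for Gaussian denoising, this bias is of order $\gamma\sqrt d$ standard errors.

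To our knowledge, no later result for general posteriors reaches precision $N^{-1/2}$ at a cost independent of $d$. The effect of sampler bias on stochastic EM is quantified in [2]. Particle methods have error bounds polynomial in $d$ [3, 4, 5]. For i.i.d. designs, a continuous-time version of SOUL converges in dimension-free time, but to precision $o(1)$ [6]. Mean-field empirical Bayes with $d_y$ observations is efficient when $d=o(d_y^{2/3})$ and loses the optimal rate beyond that, and a correction extends the range to $o(d_y^{3/4})$ [7]. Low-dimensional marginals of ULA can have small bias [8], but the score adds up $d$ such biases. A better sampler cannot settle the matter either. At condition number 2, one sample can be drawn with $d^{o(1)}$ gradient evaluations [9], and $\exp(\Omega(\log^{1/3}d))$ are necessary [10].

In this paper we show that estimation is strictly cheaper than sampling. A gradient estimate may have a bias of order $\varepsilon N$, provided that this bias varies by only $\varepsilon\sqrt N$ from one data set to another, because a constant bias can be measured on simulated data. We prove that Langevin computations of bounded length have this property.

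1. For any smooth, strongly log-concave posterior, and data satisfying a Poincaré inequality, a dimension-free number of ULA steps gives $\log p(y|\theta)$ to within $\varepsilon\sqrt N$, up to a deterministic constant (Theorem 3).
2. For regular models, this yields the maximum marginal likelihood estimator to within $\varepsilon$ standard errors at a dimension-free cost (Theorem 4). Any budget tending to infinity, however slowly, attains the Cramér–Rao bound.
3. For linear models with even product priors and arbitrary bounded designs, regularity holds automatically and the ordinary SOUL gradient can be used (Theorem 5 and Corollary 6).

Calibration on simulated data is the classical idea of indirect inference [11, 13], recently applied to variational approximations in [14]. It is known to be efficient when the auxiliary statistic approximates the true score [12], and cheap unbiased estimating equations are familiar for Gaussian processes [15]. What is new here is that a sampler far from equilibrium provides such a statistic. Our evidence estimator uses a known stochastic control identity [16, 17, 18], with inner Langevin chains as in [19]. Our contribution to it is the bound on the fluctuations of its error.

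The results require a well-specified model that can be simulated, a parameter of fixed dimension, and a $\sqrt N$-consistent pilot. Outside linear models, regularity of the likelihood is assumed. The exponents in our cost bounds are large and have not been optimised.

Section 2 presents the method and Section 3 gives three examples. Section 4 states the results, first for a generic inexact statistic and then for Langevin chains. Extensions and proofs are in the appendices.

## 2 The twin SOUL method

### 2.1 Maximum marginal likelihood estimation

Write $p(x,y|\theta)=e^{-U_\theta(x,y)}$, with $x\in\mathbb R^d$ and $y\in\mathbb R^{d_y}$. The parameter ranges over a bounded open convex set $\mathsf U\subset\mathbb R^k$. Let $P_\theta$ be the law of $y$, and set
$$\ell_\theta(y)=\log\int e^{-U_\theta(x,y)}\,dx,\qquad S_\theta=\nabla_\theta\ell_\theta .$$
Fix a compact convex set $\Theta\subset\mathsf U$. We observe $y\sim P_{\theta_\circ}$, with $\theta_\circ$ in the interior of $\Theta$, and want to compute a global maximiser
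$$\theta^\star\in\arg\max_{\theta\in\Theta}\ell_\theta(y).$$
We do not assume that $\ell_\theta$ is concave in $\theta$.

### 2.2 Stochastic approximation with a twin

Let $G_\theta(y)$ be a randomised estimate of $S_\theta(y)$. Ordinary SA moves $\theta$ along $G_\theta(y)$. We move it along
$$G_\theta(y)-G_\theta(\tilde y),\qquad \tilde y\sim P_\theta,$$
and call the second computation the *twin*. The exact score of $\tilde y$ has mean zero, so the twin estimates the average bias of $G_\theta$. Terms of $U_\theta$ that depend only on $\theta$ cancel and need not be known.

### 2.3 Two Langevin statistics

Below, $(Z_i)$ are independent standard Gaussian vectors.

**The SOUL statistic** is the gradient estimate of [1], read at the end of a short chain:
$$X_0=0,\quad X_{i+1}=X_i-\gamma\nabla_xU_\theta(X_i,y)+\sqrt{2\gamma}\,Z_{i+1},\qquad G_\theta(y)=-\nabla_\theta U_\theta(X_m,y).\tag{1}$$

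**The bridge statistic** is designed for potentials with no special structure. Suppose that $\Psi(x)=U_\theta(x,y)-\|x\|^2/2$ is convex and that $\nabla_xU_\theta$ is $\kappa$-Lipschitz. For an integer $q\ge2$, put $\gamma=1/(\kappa^2q)$ and $m=\lceil\gamma^{-1}\log q\rceil$. Given $\tau\in(0,1]$ and $z\in\mathbb R^d$, run
$$V_0=0,\qquad V_{i+1}=(1-\gamma)V_i-\gamma\tau\nabla\Psi(z+V_i)+\sqrt{2\gamma\tau}\,Z_{i+1}.\tag{2}$$
Let $\hat u(\tau,z)$ be the average of $q$ independent copies of $V_m/\tau$.

Let $B$ be a Brownian motion, $t_j=j/q$ and $Y_0=0$. For $0\le j<q$, with fresh noise in (2), define
$$\hat u_j=\hat u(1-t_j,Y_{t_j}),\qquad Y_t=Y_{t_j}+(t-t_j)\hat u_j+B_t-B_{t_j}\quad(t_j\le t\le t_{j+1}).$$
Our estimate of $\ell_\theta(y)$ is
$$\Phi_\theta(y)=\frac d2\log(2\pi)-\Psi(Y_1)-\sum_{j<q}\Big\{\frac{\|\hat u_j\|^2}{2q}+\langle\hat u_j,B_{t_{j+1}}-B_{t_j}\rangle\Big\}.\tag{3}$$
It costs $O(\kappa^2q^3\log q)$ gradients and one value of $U_\theta$. For $\eta>0$ and the canonical basis $(\mathbf e_l)$ of $\mathbb R^k$, the bridge statistic is
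$$G_\theta(y)=\eta^{-1}\big(\Phi_{\theta+\eta\mathbf e_l}(y)-\Phi_\theta(y)\big)_{1\le l\le k}.\tag{4}$$

### 2.4 The algorithm

Let $\Pi$ denote Euclidean projection and let $\rho=N^{-1/4}$. Write $[\theta]$ for the projection on $\Theta$ of the point of $\rho\mathbb Z^k$ nearest to $\theta$. This rounding is Le Cam's discretisation device [23]. It limits the dependence between the data and the parameter at which the chains are run.

> **Algorithm 1 (twin SOUL).** Inputs: data $y$, pilot $\check\theta$, statistic $G$, step $\delta$, number of iterations $K$.
>
> Set $\theta_0=\Pi_\Theta\check\theta$ and $\Theta_0=\{\theta\in\Theta:\|\theta-\theta_0\|\le\rho\}$. For $n=0,\dots,K-1$, draw $\tilde y_n\sim P_{\theta_n}$ and, with fresh noise, set
> $$\theta_{n+1}=\Pi_{\Theta_0}\Big[\theta_n+\frac\delta N\big\{G_{[\theta_n]}(y)-G_{[\theta_n]}(\tilde y_n)\big\}\Big].$$
> Output: $\theta_K$.

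## 3 Examples

### 3.1 Gaussian denoising

Let $x\sim\mathrm N(0,\theta^{-1}\mathrm I_d)$ and $y|x\sim\mathrm N(x,\mathrm I_d)$. At stationarity ULA has the correct mean, and its variance per coordinate is too large by $\gamma/\{2-\gamma(1+\theta)\}$. The average gradient used by SOUL is therefore
$$S_\theta(y)-\frac{\gamma d}{2\{2-\gamma(1+\theta)\}}.$$
Since $\partial_\theta S_\theta$ is of order $d$, the root is displaced by an amount of order $\gamma$. Efficiency requires $\gamma=o(d^{-1/2})$, and the relaxation time of the chain then exceeds $\sqrt d$ steps. The bias does not depend on $y$, so the twin removes it.

### 3.2 Compressive sensing

Let $y=Ax+\sigma w$, with $w$ standard Gaussian and a smoothed elastic net prior proportional to $\exp(-\sum_j\{x_j^2/2+\theta t(x_j)\})$, where $t(s)=\sqrt{1+s^2}$. With the SOUL statistic, the update direction is $\sum_j\{t(\tilde X_{m,j})-t(X_{m,j})\}$, where $\tilde X$ is the twin chain. The bias now depends on $y$, and $A$ may be dense and rank deficient. Corollary 6 shows that a bounded number of products with $A$ and $A^\top$ is still enough.

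The Huber prior used for audio in [1] is not strongly log-concave. Proposition 7(a) treats it under further assumptions.

### 3.3 Logistic regression with random effects

Let $x\sim\mathrm N(0,\mathrm I_d)$, and let the responses $y_i\in\{0,1\}$ be conditionally independent with log-odds $(A_\theta x+b_\theta)_i$. The data are discrete. Before computing (3), we replace a small random fraction of them by uniform draws from $[0,1]$. Proposition 7(b) shows that the cost remains dimension-free.

## 4 Theoretical analysis of twin SOUL

### 4.1 Notation and conventions

We consider a sequence of models indexed by $N\to\infty$. The objects $k,\mathsf U,\Theta,\theta_\circ$ and the constants $L\ge1$, $\alpha\in(0,1]$ below are fixed. Positive constants $c,C$ depend only on these, and never on $N$, $d$, $d_y$, $\kappa$ or the tuning parameters.

The symbols $\mathbb E_\theta$ and $\mathrm{Var}_\theta$ refer to $y\sim P_\theta$ and to all simulation noise. The variance of a vector is the trace of its covariance. We write $S_\circ$ for $S_{\theta_\circ}$, and similarly for other quantities. A law has *Poincaré constant* $L$ if $\mathrm{Var}f\le L\,\mathbb E\|\nabla f\|^2$ for locally Lipschitz $f$. Standard functional inequalities are taken from [21].

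### 4.2 Stochastic optimisation with inexact statistics

The first three assumptions concern only the statistical model. Let $I(\theta)=N^{-1}\mathbb E_\theta[S_\theta S_\theta^\top]$.

**A1.** For every $y$, the map $\theta\mapsto\ell_\theta(y)+LN\|\theta\|^2/2$ is convex and continuously differentiable on $\mathsf U$. The eigenvalues of $I(\theta)$ lie in $[1/L,L]$.

**A2.** For all $\theta,\theta',\theta''\in\mathsf U$,
$$\mathrm{Var}_{\theta''}(S_\theta-S_{\theta'})\le LN\|\theta-\theta'\|^{2\alpha},\qquad\|I(\theta)-I(\theta')\|\le L\|\theta-\theta'\|^\alpha.$$

**A3.** The pilot, which may be randomised, satisfies $\mathbb E_\theta\|\sqrt N(\check\theta-\theta)\|^{k+1}\le L$ for all $\theta\in\mathsf U$.

The convexity in A1 holds whenever $\nabla_\theta^2U_\theta\preceq LN\,\mathrm I_k$. For i.i.d. data, A2 is the usual continuity of the score and of the information. Moment estimators are the typical pilots.

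The next condition concerns the statistic. Let $\bar G_\theta(y)=\mathbb E[G_\theta(y)|y]$.

**H($\varepsilon$).** For all $\theta\in\Theta$ and $\theta'\in\mathsf U$,
$$\mathrm{Var}_{\theta'}(\bar G_\theta-S_\theta)\le\varepsilon^2N,\qquad\mathbb E_{\theta'}\|G_\theta-\bar G_\theta\|^2\le LN.$$

This restricts the variance of the bias, and places no bound on its size.

### 4.3 Main results

We first record that the exact estimator is efficient. This is a variant of classical likelihood theory [22, 23].

**Proposition 1.** Assume A1–A3. Under $P_\circ$,
$$\sqrt N(\theta^\star-\theta_\circ)=N^{-1/2}I_\circ^{-1}S_\circ+o_P(1),\qquad \sqrt N\,I_\circ^{1/2}(\theta^\star-\theta_\circ)\Rightarrow\mathrm N(0,\mathrm I_k).$$

*Proof.* See Appendix B.1.

**Theorem 2.** Assume A1–A3 and H($\varepsilon$). If $\varepsilon,\delta\le c$, Algorithm 1 satisfies
$$\mathbb E_\circ\big[1\wedge\sqrt N\|\theta_K-\theta^\star\|\big]\le C\big(\varepsilon+\sqrt\delta+e^{-c\delta K}\big)+r_N,$$
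where $r_N\to0$ does not depend on $G,\varepsilon,\delta$ or $K$.

*Proof.* See Appendix B.2.

We now show that H($\varepsilon$) can be met at a dimension-free cost.

**L1.** For all $\theta$ and $y$, the map $x\mapsto U_\theta(x,y)-\|x\|^2/2$ is convex and differentiable. The gradient $\nabla_xU_\theta$ is $\kappa$-Lipschitz in $x$ and in $y$. For all $\theta,\theta'$, we have $d+\mathbb E_{\theta'}\|\nabla_xU_\theta(0,y)\|^2\le LN$.

**L2.** Every $P_\theta$ has Poincaré constant $L$.

**Theorem 3 (The evidence up to a constant).** Assume L1 and L2. There is a numerical constant $c_0$ such that, for all $\theta,\theta'\in\mathsf U$ and $q\ge2$,
$$\mathrm{Var}_{\theta'}(\Phi_\theta-\ell_\theta)\le c_0L^2\kappa^{10}\,\frac{\log q}{q}\,N .$$

*Proof.* See Appendix B.3.

**Theorem 4 (Dimension-free maximum marginal likelihood).** Assume A1–A3, L1 and L2. For every $\varepsilon\in(0,1/2)$ there are $q,\eta,\delta,K$, independent of $N$, such that Algorithm 1 with the bridge statistic satisfies
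$$\mathbb E_\circ\big[1\wedge\sqrt N\|\theta_K-\theta^\star\|\big]\le\varepsilon+r_N.\tag{5}$$
Up to powers of $\log(\kappa/\varepsilon)$, it uses $C\varepsilon^{-2}$ simulated data sets and $C\kappa^{32}\varepsilon^{-8-6/\alpha}$ evaluations of $U$ and $\nabla_xU$.

*Proof.* See Appendix B.4.

Since $r_N$ does not depend on the tuning, $\varepsilon$ may tend to zero arbitrarily slowly. Then $\theta_K$ has the efficient Gaussian limit of Proposition 1.

To compare with sampling, take a model satisfying these assumptions and append an independent latent block of dimension $N$. Let its potential be minimal at $0$, with Hessian between $\mathrm I$ and $2\mathrm I$. The assumptions still hold, with larger constants, and simulated data reveal nothing about the block. By [10, Theorem 1], drawing from the posterior within total variation $1/10$ takes $\exp(\Omega(\log^{1/3}N))$ evaluations of the unnormalised potential and its gradient in the worst case. Theorem 4 needs a bounded number.

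### 4.4 Application to the SOUL statistic

In linear models, A2 can be proved and the bridge is unnecessary.

**L3.** We have $y=Ax+w$ and $N=d+d_y$. The vector $z=(x,w)$ has independent coordinates, with densities $\exp\{-v_i(s)-\langle\theta,t_i(s)\rangle-a_i(\theta)\}$. Moreover:

- (i) $v_i$ and $t_i$ are $\mathrm C^3$. Their second and third derivatives, and their first derivatives at $0$, are bounded by $L$.
- (ii) Each $z_i$ has Poincaré constant $L$ and second moment at most $L$.
- (iii) $\|A\|\le L$, and $U_\theta(\cdot,y)$ is $1/L$-strongly convex.
- (iv) Either all $v_i$ and $t_i$ are even, or all $t_i'$ and the $\ell^1$-norms of the rows and columns of $A$ are bounded by $L$.

In the even case, $A$ need not be sparse, incoherent or random.

**Theorem 5.** Assume L3. After enlarging $L$, A2 holds for some $\alpha>0$ independent of $N$, and so does A1, except possibly for the lower bound on $I(\theta)$. For $\gamma\le c$, the SOUL statistic (1) satisfies H($\varepsilon$) with $\varepsilon=C(\gamma+e^{-m\gamma})^\alpha$.

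*Proof.* See Appendix B.5.

**Corollary 6.** Let $y=Ax+\sigma w$, with $w$ standard Gaussian and $\sigma>0$ fixed and known. Let the $x_j$ be i.i.d. with density proportional to $e^{-v-\theta t}$, and let $\Theta\subset(0,\infty)$ be a compact interval. Suppose that $v,t$ are fixed, even and $\mathrm C^3$ with bounded second and third derivatives, that $v$ is strongly convex, and that $t$ is convex and non-constant. Let $A$ be any matrix with $\|A\|\le L$ and $\|A\|_F^2\ge d/L$.

Then, for every $\varepsilon\in(0,1/2)$, Algorithm 1 with the SOUL statistic, $N=2d$ and an explicit pilot achieves (5). It uses at most $\varepsilon^{-C}$ products with $A$ and $A^\top$, pilot included, where $C$ also depends on $v,t,\sigma$.

*Proof.* See Appendix B.6.

## Appendix A. Non-smooth priors and binary data

Write $\pi_y$ for the posterior at parameter $\theta$. The proof of Theorem 3 uses only L1 and a Poincaré inequality for the law of $y$. It does not need $e^{-U}$ to be normalised or related to that law. We may therefore regularise either one.

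**Proposition 7.** Consider either of the following settings.

(a) $y=Ax+\sigma w$, with $w$ standard Gaussian and $\|A\|,\sigma^{-1}\le L$. The prior is $e^{-V_\theta}$, with $V_\theta$ convex and $\sqrt{LN}$-Lipschitz. L2 holds, and $d+\mathbb E_{\theta'}[\|y\|^2+\pi_y(\|x\|^2)]\le LN$ for all $\theta,\theta'$.

(b) The model is that of Section 3.3, with $\|A_\theta\|\le L$ and $d+d_y+\|b_\theta\|^2\le LN$.

For each $\varepsilon$ there is a statistic $\Phi_\theta$ with $\mathrm{Var}_{\theta'}(\Phi_\theta-\ell_\theta)\le\varepsilon^2N$. It uses $\mathrm{poly}(1/\varepsilon)$ matrix-vector products and, in case (a), proximal steps. Under A1–A3, (5) therefore holds at a cost $\mathrm{poly}(1/\varepsilon)$.

*Proof.* (a) Let $V^\mu$ be the Moreau envelope of $V_\theta$ with parameter $\mu\in(0,1)$, as in [25], plus $\mu\|x\|^2/2$. Define $\ell^\mu$ and $\pi^\mu_y$ accordingly. Since $-\mu LN/2\le V^\mu-V_\theta\le\mu\|x\|^2/2$,
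$$\mathrm{KL}(\pi_y|\pi_y^\mu)\le\tfrac\mu2\{\pi_y(\|x\|^2)+LN\}.$$
The Brascamp–Lieb inequality, applied to all linear tilts, shows that $Ax$ is $\sigma^2$-sub-Gaussian under $\pi^\mu_y$. The variational formula for entropy then gives
$$\|\nabla_y(\ell_\theta-\ell^\mu)\|^2=\sigma^{-4}\|\pi_y(Ax)-\pi^\mu_y(Ax)\|^2\le2\sigma^{-2}\mathrm{KL}(\pi_y|\pi^\mu_y).$$
By L2, $\mathrm{Var}_{\theta'}(\ell_\theta-\ell^\mu)\le C\mu N$. In the variable $\sqrt\mu\,x$, the regularised potential satisfies L1 with constants polynomial in $1/\mu$. Apply Theorem 3 with $\mu=c\varepsilon^2$.

(b) With $z=A_\theta x+b_\theta$, the potential is $\|x\|^2/2+\sum_i\log(1+e^{z_i})-\langle y,z\rangle$. It satisfies L1 on $[0,1]^{d_y}$. Obtain $y'$ by replacing each $y_i$, with probability $\mu$, by a uniform variable. Let $\chi_i$ be the randomness used for coordinate $i$.

Let $f$ be a function of $(y,\chi)$. Apply the Efron–Stein inequality given $x$, and the Gaussian Poincaré inequality to $\mathbb E[f|x]$. The derivative of $\mathbb E[f|x]$ in the $i$-th log-odds is bounded by the mean absolute effect of flipping $y_i$. Hence
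$$\mathrm{Var}f\le C\sum_i\mathbb E\big[(f-f^{i})^2+(f-f^{(i)})^2\big],\tag{6}$$
where $f^i$ has $y_i$ flipped and $f^{(i)}$ has $\chi_i$ resampled.

For $f=g(y')$, both squares are at most $\int_0^1(\partial_ig)^2dy_i'$. The expectation of this integral is $\mu^{-1}\mathbb E[(\partial_ig(y'))^2;\ i\text{ replaced}]$. So $y'$ has Poincaré constant $C/\mu$, and Theorem 3 applies to $\Phi_\theta(y')-\ell_\theta(y')$.

It remains to treat $f=\ell_\theta(y')-\ell_\theta(y)$. On the cube, $\|\nabla_y\ell_\theta\|^2=\|\pi_y(z)\|^2\le CN$ and $0\le\partial_i^2\ell_\theta\le L^2$. The squared oscillations of $\ell_\theta$ along the coordinate lines through any point therefore sum to at most $CN$. Consequently, the terms of (6) in which coordinate $i$ is replaced, before or after resampling, contribute at most $C\mu N$.

In the remaining terms $f^{(i)}=f$, and
$$f^i-f=\log\pi_{y'}(e^{\pm z_i})-\log\pi_y(e^{\pm z_i}).$$
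By convexity and Jensen's inequality, $\log\mathbb Ee^\zeta-\log\mathbb Ee^{\zeta'}\le\|\zeta-\zeta'\|_{L^2}\|e^{\zeta-\mathbb E\zeta}\|_{L^2}$. Each $z_i$ is $L^2$-sub-Gaussian under both posteriors. Coupling them optimally and using (8) below, these terms sum to at most $C\,\mathbb EW_2^2(\pi_y,\pi_{y'})\le C\,\mathbb E\|y-y'\|^2\le C\mu N$. Take $\mu=c\varepsilon^2$.

In both cases, the last claim follows as in Appendix B.4. ∎

## Appendix B. Postponed proofs

Under A1 and A2, $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is continuously differentiable in $L^2$. Hence $\mathbb E_\theta S_\theta=0$, and $\nabla_\theta\mathbb E_\theta F=\mathrm{Cov}_\theta(F,S_\theta)$ whenever $\mathbb E_\theta\|F\|^2$ is locally bounded [22, Section I.7]. A bounded variance is enough, because it keeps the means under laws close in total variation at a bounded distance.

**Lemma 8.** Assume A1 and A2. Let $\vartheta,\theta\in\mathsf U$ be within distance $r$ of $\theta_\circ$, and suppose that $\mathrm{Var}_{\theta'}(F-S_\vartheta)\le\varepsilon^2N$ for all $\theta'$. With $\varepsilon'=\varepsilon+r^\alpha$,
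$$\mathrm{Var}_\circ(F-S_\circ)\le C\varepsilon'^2N,\qquad\mathbb E_\theta F-\mathbb E_\circ F=N(I_\circ+R)(\theta-\theta_\circ),\quad\|R\|\le C\varepsilon'.$$

*Proof.* For $\theta'$ on the segment $[\theta_\circ,\theta]$, A2 gives $\mathrm{Var}_{\theta'}(F-S_{\theta'})\le C\varepsilon'^2N$. By the Cauchy–Schwarz inequality and A2, $\|\mathrm{Cov}_{\theta'}(F,S_{\theta'})-NI_\circ\|\le C\varepsilon'N$. Integrate along the segment. ∎

### B.1 Proof of Proposition 1

Put $\theta(h)=\theta_\circ+h/\sqrt N$ and $\Lambda(h)=\ell_{\theta(h)}-\ell_\circ$. Let $h^\star=\sqrt N(\theta^\star-\theta_\circ)$ and $\hat h=N^{-1/2}I_\circ^{-1}S_\circ$, so that $\mathbb E_\circ\|\hat h\|^2\le C$.

*Local expansion.* Lemma 8 with $F=S_{\theta(sh)}$ gives $N^{-1/2}S_{\theta(sh)}=I_\circ(\hat h-sh)+o(1)$ in $L^2$, uniformly in $s\in[0,1]$. Integrating in $s$,
$$\Lambda(h)=\langle h,I_\circ\hat h\rangle-\tfrac12\langle h,I_\circ h\rangle+\mathsf r(h),\qquad\mathsf r(h)=o_P(1).\tag{7}$$
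By A1, $\mathsf r(h)+L\|h\|^2/2$ is convex. Pointwise convergence in probability of convex functions is uniform on compact sets [24], so (7) is uniform on compact sets.

*Tightness of $h^\star$.* We have $\Lambda(h^\star)\ge0$. By A1, $\Lambda\ge-L/2$ on the half of the unit ball around $h^\star$ where $\langle\nabla\Lambda(h^\star),h-h^\star\rangle\ge0$. For large $N$ this ball lies in the domain of $\Lambda$. Thus $\|h^\star\|>2R+1$ implies $\int_{\|h\|>2R}e^{\Lambda(h)}dh\ge c$, the integral being over that domain.

Let $\mathsf A=\{\sqrt N\|\check\theta-\theta_\circ\|\le R\}$. By Markov's inequality and A3,
$$P_\circ(\|h^\star\|>2R+1,\ \mathsf A)\le C\int_{\|h\|>2R}P_{\theta(h)}(\mathsf A)\,dh\le C\int_{\|h\|>2R}\|h\|^{-k-1}dh\le C/R.$$
Also $P_\circ(\mathsf A^{\mathrm c})\le LR^{-k-1}$, so $h^\star$ is tight. With probability tending to one, $\theta(\hat h)\in\Theta$ and hence $\Lambda(h^\star)\ge\Lambda(\hat h)$. Then (7) gives $h^\star-\hat h=o_P(1)$.

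*Normality.* The same expansion, centred at $\theta(h)$, shows that $\Lambda(h)$ is tight under $P_{\theta(h)}$. So $e^{\Lambda(h)}$ is uniformly integrable under $P_\circ$, with mean one. Along any subsequence on which $I_\circ\to J$ and $I_\circ\hat h\Rightarrow\Delta$, we obtain $\mathbb Ee^{\langle h,\Delta\rangle}=e^{\langle h,Jh\rangle/2}$ for all $h$. Hence $\Delta\sim\mathrm N(0,J)$. ∎

### B.2 Proof of Theorem 2

Let $h_n=\sqrt N(\theta_n-\theta_\circ)$, $D_n=h_n-\hat h$ and $\varepsilon'=\varepsilon+\rho^\alpha$. Let $\mathcal F_n$ be generated by $y$, the pilot and the first $n$ iterations. The event $\mathsf E=\{\|h_0\|\vee\|\hat h\|\le N^{1/4}/2\}$ belongs to $\mathcal F_0$, and $P_\circ(\mathsf E^{\mathrm c})\le CN^{-1/2}$.

Work on $\mathsf E$, with $N$ large. Then $\theta(\hat h)\in\Theta_0$, and every $\theta_n$ is within $2\rho$ of $\theta_\circ$. Hence every $[\theta_n]$ lies in a deterministic set $\mathsf T$ of at most $6^k$ points, all within $C\rho$ of $\theta_\circ$.

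Consider the increment $N^{-1/2}\{G_{[\theta_n]}(y)-G_{[\theta_n]}(\tilde y_n)\}$. By Lemma 8, its mean given $\mathcal F_n$ is $-(I_\circ+R_n)D_n+b_n$, where $\|R_n\|\le C\varepsilon'$ and
$$\|b_n\|\le b:=C\varepsilon'\|\hat h\|+N^{-1/2}\max_{\vartheta\in\mathsf T}\|\bar G_\vartheta(y)-\mathbb E_\circ\bar G_\vartheta-S_\circ(y)\|,\qquad\mathbb E_\circ b^2\le C\varepsilon'^2.$$
Its conditional variance is at most $s^2:=C+N^{-1}\sum_{\vartheta\in\mathsf T}\mathrm{Var}(G_\vartheta(y)|y)$, where the constant accounts for the twin. By H($\varepsilon$), $\mathbb E_\circ s^2\le C$.

The projection is non-expansive and $I_\circ\succeq L^{-1}\mathrm I_k$. So, for $\varepsilon'$ and $\delta$ small,
$$\mathbb E[\|D_{n+1}\|^2|\mathcal F_n]\le(1-\delta/L)\|D_n\|^2+C\delta b^2+\delta^2s^2 .$$
Iterating gives $\mathbb E_\circ[\|D_K\|^2;\mathsf E]\le C(e^{-\delta K/L}+\varepsilon'^2+\delta)$. The theorem follows with $r_N=C\rho^\alpha+P_\circ(\mathsf E^{\mathrm c})+\mathbb E_\circ[1\wedge\|h^\star-\hat h\|]$ for large $N$, and $r_N=1$ otherwise. Proposition 1 shows that $r_N\to0$. ∎

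### B.3 Proof of Theorem 3

We show that the bias of $\Phi_\theta$ is the square of a function of $y$ that is small compared with $\sqrt N$ and has a bounded Lipschitz constant. Its gradient is then small too.

In this subsection $c$ denotes numerical constants, and $R^2=d+\|\nabla\Psi(0)\|^2$. The chain (2) is ULA with step $\gamma\tau$ for
$$\nu_{\tau,z}(dv)\propto\exp\{-\Psi(z+v)-\|v\|^2/(2\tau)\}\,dv .$$
Define the exact drift
$$u(\tau,z)=\tau^{-1}\int v\,d\nu_{\tau,z}=-\int\nabla\Psi(z+v)\,d\nu_{\tau,z}.$$
By strong log-concavity, $\int\|v\|^2d\nu_{\tau,z}\le\tau^2\|u\|^2+\tau d$.

We use two known facts about a law $\nu\propto e^{-f}$ with $f$ being $1/\tau$-strongly convex. First, the Talagrand and log-Sobolev inequalities give, for $\nu'\propto e^{-f'}$,
$$W_2(\nu,\nu')\le\tau\|\nabla f-\nabla f'\|_{L^2(\nu')}.\tag{8}$$
Second, suppose that $\nabla f$ is $\kappa/\tau$-Lipschitz and $\gamma\le1/\kappa$. By [20, Theorem 1], the law $\nu_m$ of ULA after $m$ steps of size $\gamma\tau$ satisfies
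$$W_2(\nu_m,\nu)\le(1-\gamma)^mW_2(\nu_0,\nu)+2\kappa\sqrt{\gamma\tau d}.\tag{9}$$

**Lemma 9.** Assume L1.

(a) The functions $u$ and, for fixed noise, $\hat u$ are $\kappa$-Lipschitz in $z$ and in $y$. For $0\le s\le\tau$, the map $z\mapsto z+s\hat u(\tau,z)$ is 1-Lipschitz. If $\tau\ge1/q$, then $\hat u$ is $\sqrt2$-Lipschitz in its noise.

(b) $\|u(\tau,z)\|\le\kappa(\|z\|+2R)$.

(c) If $\tau\ge1/q$ and $0<\tau'\le\tau\le\tau'+1/q$, then $\|u(\tau',z)-u(\tau,z)\|^2\le\kappa^2(\|u(\tau,z)\|^2+d)/q$.

(d) $\mathbb E\|\hat u(\tau,z)-u(\tau,z)\|^2\le c(\|u(\tau,z)\|^2+d/\tau)/q$.

*Proof.* (a) The map $x\mapsto(1-\gamma)x-\gamma\tau\nabla\Psi(x)$ is $(1-\gamma)$-Lipschitz. By induction, $V_i$ is $\kappa\tau$-Lipschitz in $z$ and in $y$, and $z+V_i$ is 1-Lipschitz in $z$. The Lipschitz constant of $V_i$ in the noise is at most $\{2\gamma\tau\sum_l(1-\gamma)^{2l}\}^{1/2}\le\sqrt{2\tau}$, and averaging $q$ copies divides it by $\sqrt q$. The map $z+s\hat u$ is a convex combination of $z$ and the copies of $z+V_m$. The bounds for $u$ follow from (9), on letting $m\to\infty$ and then $\gamma\to0$.

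(b) Apply (8) with $\nu=\nu_{\tau,z}$ and $\nu'=\mathrm N(0,\tau\mathrm I_d)$, and compare the means.

(c) Apply (8) with $\nu=\nu_{\tau',z}$ and $\nu'=\nu_{\tau,z}$. This gives $W_2\le q^{-1}(\|u(\tau,z)\|^2+d/\tau)^{1/2}$. Now use the second expression for $u$.

(d) By (9) and the choice of $\gamma$ and $m$,
$$\|\mathbb EV_m-\tau u\|\le q^{-1}(\tau^2\|u\|^2+\tau d)^{1/2}+2(\tau d/q)^{1/2}.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,V_m\le2\tau d$, so $\mathrm{Var}\,\hat u\le2d/(q\tau)$. ∎

*Step 1: an exact formula for the error.* Let $\varphi_t(z)=\log\mathbb Ee^{-\Psi(z+B_{1-t})}$. Then $\varphi_1=-\Psi$ and $\varphi_0(0)+\frac d2\log(2\pi)=\ell_\theta(y)$. For $t<1$,
$$\nabla\varphi_t=u(1-t,\cdot),\qquad\partial_t\varphi_t+\tfrac12\Delta\varphi_t+\tfrac12\|\nabla\varphi_t\|^2=0.$$
For $t\in[t_j,t_{j+1})$, put $u_t=u(1-t,Y_t)$ and $e_t=\hat u_j-u_t$. Itô's formula gives
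$$d\varphi_t(Y_t)=\big(\langle u_t,\hat u_j\rangle-\tfrac12\|u_t\|^2\big)dt+\langle u_t,dB_t\rangle.$$
Integrating and substituting in (3),
$$\Phi_\theta(y)-\ell_\theta(y)=-\frac12\int_0^1\|e_t\|^2dt-\int_0^1\langle e_t,dB_t\rangle.\tag{10}$$
Let $\mathcal E(y)=\mathbb E[\int_0^1\|e_t\|^2dt\,|\,y]$, which is finite by Step 2. The conditional bias is $-\mathcal E(y)/2$.

*Step 2: $\mathcal E$ is small.* Fix $y$. By Lemma 9(a), $\|Y_{t_j}+\hat u_j/q\|\le\|Y_{t_j}\|+\|\hat u(1-t_j,0)\|/q$, with the same noise on both sides. Parts (b) and (d) then give
$$\mathbb E\|Y_{t_{j+1}}\|^2\le(1+1/q)\,\mathbb E\|Y_{t_j}\|^2+c\kappa^2R^2/q .$$
Hence $\mathbb E\|Y_{t_j}\|^2\le c\kappa^2R^2$ and $\mathbb E\|u_{t_j}\|^2+\mathbb E\|\hat u_j\|^2\le c\kappa^4R^2$. Write
$$e_t=(\hat u_j-u_{t_j})+\{u_{t_j}-u(1-t,Y_{t_j})\}+\{u(1-t,Y_{t_j})-u_t\},$$
and bound the three terms by (d), (c) and (a) respectively. This gives $\mathbb E\|e_t\|^2\le c\{\kappa^6R^2+d/(1-t_j)\}/q$. Therefore
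$$\mathcal E(y)\le c\kappa^6R^2\,\frac{\log q}q.\tag{11}$$

*Step 3: fluctuations due to the data.* By Lemma 9(a), for fixed noise $Y_t$ is $\kappa$-Lipschitz in $y$, so $e_t$ is $4\kappa^2$-Lipschitz in $y$. By Minkowski's inequality, so is $\sqrt{\mathcal E}$. This constant does not depend on $q$. It follows that $\|\nabla\mathcal E\|^2\le64\kappa^4\mathcal E$, and L2 gives
$$\mathrm{Var}_{\theta'}(\mathcal E/2)\le16L\kappa^4\,\mathbb E_{\theta'}\mathcal E .$$

*Step 4: fluctuations due to the simulation.* Perturb $B$ and the noise in (2) by an element of Cameron–Martin norm $a$. By Lemma 9(a), $Y_t$ moves by at most $3a$, and $e_t$ by at most $8\kappa a$. So $(\int_0^1\|e_t\|^2dt)^{1/2}$ is $8\kappa$-Lipschitz. Apply the Gaussian Poincaré inequality to its square, and Itô's isometry to the last term of (10). This gives $\mathrm{Var}(\Phi_\theta|y)\le c\kappa^2\mathcal E(y)$.

The law of total variance, (11) and $\mathbb E_{\theta'}R^2\le LN$ complete the proof. ∎

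### B.4 Proof of Theorem 4

Let $\varepsilon_1=c\varepsilon$ and $\eta=\varepsilon_1^{1/\alpha}$, with $c$ small enough that $\theta+\eta\mathbf e_l\in\mathsf U$ for $\theta\in\Theta$. The $l$-th coordinate of $G_\theta-S_\theta$ is
$$\eta^{-1}\{(\Phi-\ell)_{\theta+\eta\mathbf e_l}-(\Phi-\ell)_\theta\}+\int_0^1\langle\mathbf e_l,S_{\theta+s\eta\mathbf e_l}-S_\theta\rangle\,ds .$$
By Theorem 3 and A2, $\mathrm{Var}_{\theta'}(G_\theta-S_\theta)\le CN\{\eta^{-2}\kappa^{10}q^{-1}\log q+\eta^{2\alpha}\}$.

Choose the least $q$ with $q/\log q\ge\kappa^{10}(\eta\varepsilon_1)^{-2}$. The law of total variance gives both parts of H($C\varepsilon_1$). Apply Theorem 2 with $\delta=\varepsilon_1^2$ and $K=\lceil C\delta^{-1}\log(1/\varepsilon_1)\rceil$. The algorithm computes (3) a total of $2(k+1)K$ times, which gives the stated cost. ∎

### B.5 Proof of Theorem 5

We take $k=1$ to lighten the notation. In general, the same argument applies to each component of $t_i$ and each partial derivative in $\theta$.

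Let $Mx=(x,-Ax)$ and $Qy=(0,y)$, so that $z=Mx+Qy$. Let $T(z)=\sum_it_i(z_i)$. Write $t'(z)$ and $\mathsf h_\theta(z)$ for the vectors with entries $t_i'(z_i)$ and $v_i''(z_i)+\theta t_i''(z_i)$, and $\odot$ for the entrywise product. The Hessian $\nabla^2_xU_\theta=M^\top\mathrm{diag}(\mathsf h_\theta)M$ has spectrum in $[1/L,C]$. For a random vector $V$, put
$$|V|_p=\Big(N^{-1}\,\mathbb E\sum_i|V_i|^p\Big)^{1/p}.$$

Let $y\sim P_{\theta_1}$ and $y'\sim P_{\theta_2}$ be coupled in any way, and let $B$ be an independent two-sided Brownian motion. Drive the chain (1) for $(\theta,y)$ by the increments of $B$ on $[-m\gamma,0]$. Let $\bar X$ be the stationary Langevin diffusion for $(\theta',y')$ driven by $B$. Reading time backwards, set
$$\zeta_j=MX_{m-j}+Qy,\qquad\bar\zeta_s=M\bar X_{-s}+Qy'.$$
Strong convexity gives $|\zeta_j|_2+|\bar\zeta_s|_2\le C$.

Define the adjoint vectors, with $W_j=M\lambda_j$ and $\bar W_s=M\bar\lambda_s$, by
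$$\lambda_0=M^\top t'(\zeta_0),\qquad\lambda_j=\lambda_{j-1}-\gamma M^\top\{\mathsf h_\theta(\zeta_j)\odot W_{j-1}\},$$
$$\bar\lambda_0=M^\top t'(\bar\zeta_0),\qquad\partial_s\bar\lambda_s=-M^\top\{\mathsf h_{\theta'}(\bar\zeta_s)\odot\bar W_s\}.$$
They satisfy
$$|W_j|_2\le Ce^{-j\gamma/L},\qquad|\bar W_s|_2\le Ce^{-s/L}.\tag{12}$$
The chain rule gives
$$\nabla_yT(\zeta_0)=Q^\top\Big\{t'(\zeta_0)-\gamma\sum_{j=1}^m\mathsf h_\theta(\zeta_j)\odot W_{j-1}\Big\},\qquad\partial_\theta T(\zeta_0)=-\gamma\sum_{j=1}^m\langle t'(\zeta_j),W_{j-1}\rangle.\tag{13}$$

Let $g_\theta(y)=\mathbb E[T(\zeta_0)|y]$, and let $\Sigma_\theta(y)$ be the exact posterior mean of $T$. Then $\bar G_\theta-S_\theta=\Sigma_\theta-g_\theta$. The derivatives of $g$ are the conditional means of (13). Those of $\Sigma$ at $(\theta',y')$ are the conditional means of the same expressions with bars, and with $\int_0^\infty ds$ in place of $\gamma\sum_j$.

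This is a form of the Helffer–Sjöstrand representation [26]. To verify it, start the diffusion from $0$ at time $-R$, differentiate pathwise, and let $R\to\infty$. The expected derivatives converge locally uniformly, because the dynamics contract, $\mathsf h$ is Lipschitz and $\bar\lambda_s$ decays exponentially.

The key step is to show that $W_j$ is spread over its coordinates, even when $A$ is dense.

**Lemma 10.** Under L3, $|W_j|_4\le Ce^{Cj\gamma}$ for $0\le j\le m$.

*Proof.* In the second case of L3(iv), the recursion gives $\|W_j\|_\infty\le C(1+C\gamma)^j$ directly. Consider the even case.

Let $\omega=(y,Z_1,\dots,Z_m)$. Its law is symmetric and has a Poincaré constant $C_P\le C$. For a centred $f$ with finite fourth moment,
$$\mathbb Ef^4=\mathrm{Var}(f^2)+(\mathbb Ef^2)^2\le4C_P\mathbb E[f^2\|\nabla f\|^2]+C_P^2\mathbb E\|\nabla f\|^4,$$
so $\mathbb Ef^4\le18C_P^2\,\mathbb E\|\nabla f\|^4$.

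By contraction, each $\zeta_j$ is a $C$-Lipschitz function of $\omega$, and it is odd. Since $t'$ is odd and $\mathsf h_\theta$ is even, $W_j$ is odd too. Its coordinates are therefore centred. Hence $|W_j|_4\le C|r_j|_4$, where $r_j$ is the vector of Euclidean norms of the rows of the Jacobian $D_\omega W_j$.

Differentiating the recursion,
$$D_\omega W_j=P_{j,0}\,\mathrm{diag}(t''(\zeta_0))\,D_\omega\zeta_0-\gamma\sum_{l=1}^jP_{j,l}\,\mathrm{diag}\big(\mathsf h_\theta'(\zeta_l)\odot W_{l-1}\big)\,D_\omega\zeta_l .$$
Here $\mathsf h'_\theta$ is the entrywise derivative, which is bounded. Each $P_{j,l}$ equals $MJM^\top$ for a product $J$ of contractions, so $\|P_{j,l}\|\le C$.

For matrices $P,P'$ of norm at most one and a vector $b$,
$$\sum_i\|\mathbf e_i^\top P\,\mathrm{diag}(b)P'\|^4\le\sum_i\Big(\sum_aP_{ia}^2b_a^2\Big)^2\le\sum_{i,a}P_{ia}^2b_a^4\le\sum_ab_a^4,$$
because the rows and columns of $(P_{ia}^2)$ sum to at most one. This bound holds pathwise, so the dependence between the factors does not matter. We obtain
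$$|W_j|_4\le C+C\gamma\sum_{l<j}|W_l|_4,$$
and Gronwall's lemma concludes. ∎

**Lemma 11.** Assume L3, and let $\varepsilon_0=\sqrt\gamma+e^{-m\gamma/(2L)}+|\theta-\theta'|+|y-y'|_2$. For a constant $\beta>0$,
$$|\nabla_yg_\theta(y)-\nabla_y\Sigma_{\theta'}(y')|_2+N^{-1}\mathbb E|\partial_\theta g_\theta(y)-\partial_\theta\Sigma_{\theta'}(y')|\le C\varepsilon_0^\beta.$$

*Proof.* By (12) the left side is bounded, so assume $\varepsilon_0<1$. Let $x_i=|X_i-\bar X_{(i-m)\gamma}|_2$. Since $|\bar X_s-\bar X_{s'}|_2\le C\sqrt\gamma$ when $|s-s'|\le\gamma$, the synchronous coupling gives
$$x_{i+1}\le(1-\gamma/L)x_i+C\gamma\varepsilon_0,\qquad x_0\le C.$$
Hence $|\zeta_j-\bar\zeta_s|_2\le C\varepsilon_0$ for $0\le s\le m\gamma/2$ and $j=\lceil s/\gamma\rceil$.

For such $s>0$, put $F_s=\mathsf h_\theta(\zeta_j)-\mathsf h_{\theta'}(\bar\zeta_s)$. Its entries are bounded and $|F_s|_2\le C\varepsilon_0$, so $|F_s|_4\le C\varepsilon_0^{1/2}$. By Hölder's inequality and Lemma 10,
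$$|F_s\odot W_{j-1}|_2\le C\varepsilon_0^{1/2}e^{Cs}.\tag{14}$$

Let $\lambda(s)$ be the linear interpolation with $\lambda(j\gamma)=\lambda_j$, and let $\bar H_s=M^\top\mathrm{diag}(\mathsf h_{\theta'}(\bar\zeta_s))M$. Then
$$\partial_s\{\lambda(s)-\bar\lambda_s\}=-\bar H_s\{\lambda(s)-\bar\lambda_s\}+\bar H_s\{\lambda(s)-\lambda_{j-1}\}-M^\top(F_s\odot W_{j-1}).$$
We have $\bar H_s\succeq0$, $|\lambda(s)-\lambda_{j-1}|_2\le C\gamma$ and $|\lambda_0-\bar\lambda_0|_2\le C\varepsilon_0$. Therefore
$$|W_{j-1}-\bar W_s|_2\le C\varepsilon_0^{1/2}e^{Cs}.\tag{15}$$

Now compare (13) with its continuous-time version. Use (14) and (15) up to a time $s_0\le m\gamma/2$, and (12) afterwards. By the Jensen and Cauchy–Schwarz inequalities, the left side of the lemma is at most
$$C\varepsilon_0^{1/2}e^{Cs_0}+Ce^{-s_0/L}.$$
Take $s_0=c\log(1/\varepsilon_0)$ with $c$ small. This is admissible because $\log(1/\varepsilon_0)\le m\gamma/(2L)$. ∎

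We can now check each condition.

*Condition H.* The law of $y$ has Poincaré constant $C$, as a Lipschitz image of a product law. Lemma 11 with $(\theta',y')=(\theta,y)$ therefore gives the first bound, for $\alpha$ small enough. The Gaussian Poincaré inequality gives $\mathbb E\,\mathrm{Var}(T(\zeta_0)|y)\le CN|t'(\zeta_0)|_2^2\le CN$, which is the second.

*Condition A1.* The function $\ell_\theta+\sum_ia_i(\theta)$ is a log-Laplace transform, so it is convex. By L3(ii), each moment of $z_i$ is bounded uniformly in $i$ and $\theta$. Hence the cumulants $a_i''$ and $a_i'''$ are bounded. This gives the convexity in A1, and $NI(\theta)\le\mathrm{Var}_\theta T\le CN$.

*Condition A2.* Apply Lemma 11 once with $(\theta',y')=(\theta,y)$ and once in general. Letting $\gamma\to0$ and $m\gamma\to\infty$, we get
$$|\nabla_y\Sigma_\theta(y)-\nabla_y\Sigma_{\theta'}(y')|_2+N^{-1}\mathbb E|\partial_\theta\Sigma_\theta(y)-\partial_\theta\Sigma_{\theta'}(y')|\le C(|\theta-\theta'|+|y-y'|_2)^\beta.\tag{16}$$
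With $y=y'\sim P_{\theta''}$, the Poincaré inequality gives the first part of A2.

For the second part, note that $\partial_\theta\Sigma_\theta=-\mathrm{Var}_\theta(T|y)$. Thus $NI(\theta)=\sum_ia_i''(\theta)+\mathbb E_\theta\partial_\theta\Sigma_\theta$. The laws of $z_i$ under $\theta$ and $\theta'$ are within $C|\theta-\theta'|$ in total variation. Couple them maximally, independently over $i$. Their fourth moments are bounded, so this yields $y\sim P_\theta$ and $y'\sim P_{\theta'}$ with $|y-y'|_2\le C|\theta-\theta'|^{1/4}$. Now (16) gives $|I(\theta)-I(\theta')|\le C|\theta-\theta'|^{\beta/4}$. ∎

### B.6 Proof of Corollary 6

Take for $\mathsf U$ a bounded interval containing $\Theta$, with closure in $(0,\infty)$. The likelihood ratios, the chain (1) and the pilot below depend on $(A,y)$ only through $(A^\top A,A^\top y)$. For the analysis we may therefore replace $A$ by $(A^\top A)^{1/2}$. Then L3 holds with $N=2d$.

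Let $s(\theta)=\mathbb E_\theta x_1^2$. The function $t$ is non-constant and non-decreasing in $|x_1|$, so $s'=-\mathrm{Cov}_\theta(x_1^2,t(x_1))\le-c$ on $\overline{\mathsf U}$. Moreover,
$$\mathbb E_\theta\|A^\top y\|^2=s(\theta)\|A^\top A\|_F^2+\sigma^2\|A\|_F^2,\qquad\|A^\top A\|_F^2\ge d/L^2 .$$
The Poincaré inequality gives $\mathrm{Var}_\theta\|A^\top y\|^2\le Cd$. The Cramér–Rao inequality for this statistic then yields $I(\theta)\ge c$. With Theorem 5, this establishes A1 and A2.

For the pilot, draw $\xi\sim\mathrm N(0,\mathrm I_d)$ and compute
$$\frac{\|A^\top y\|^2-\sigma^2\|A\xi\|^2}{\|A^\top A\xi\|^2}.$$
Clip this ratio to $s(\overline{\mathsf U})$, and let $\check\theta$ be its image under $s^{-1}$. The numerator and the denominator have variance at most $Cd$. The ratio of their means is $s(\theta)$, and the denominator has mean at least $d/L^2$. Because of the clipping, $|\check\theta-\theta|$ is at most $C/d$ times the sum of their absolute deviations from their means. This proves A3.

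Finally, choose $\gamma=c\varepsilon^{1/\alpha}$ and $m=\lceil\gamma^{-1}\log(1/\gamma)\rceil$, and take $\delta$ and $K$ as in Appendix B.4. Theorems 2 and 5 give (5), with $O(Km)\le\varepsilon^{-C}$ matrix-vector products. ∎
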